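\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assump}[thm]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\sE}{\mathsf E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\TAP}{\mathrm{TAP}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Gaussian Limits for the TAP Error in Spherical and Product-Prior Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the limiting distribution of the difference between the log-partition function of a Bayes-optimal linear model and the global maximum of its TAP functional, when the dimension $p$ and the sample size are proportional. For the spherical prior, Liu and Yu proved that this difference is $O_P(1)$ and left its sharpness and its limit open. Under their assumptions, we show that it equals an explicit constant minus one half of a centered log-determinant, up to $o_P(1)$. It therefore has a nondegenerate Gaussian limit for i.i.d.\ designs with finite fourth moment. We then remove the rotational symmetry of the prior. For a Gaussian design, any nondegenerate compactly supported product prior, and every noise level outside a null set of phase transitions, the difference again has an explicit Gaussian limit. It is asymptotically independent of the order-$\sqrt p$ fluctuations of the log-partition function, for which we obtain a central limit theorem. After a determinant correction, the TAP optimum gives the marginal likelihood up to a factor $1+o_P(1)$. No high-temperature or log-concavity condition is needed.
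\end{abstract}

\section{Introduction}
The marginal likelihood of a Bayesian linear model is a high-dimensional integral, and it is commonly replaced by the optimum of a variational functional. When the numbers of samples and variables are comparable, the appropriate functional is that of Thouless, Anderson, and Palmer (TAP) \cite{TAP,KMTZ}. Most rigorous results control the error in the logarithm of the integral up to $o(p)$. This is too coarse for Bayes factors, which depend on the constant-order term.

For the spherical prior, Qiu and Sen \cite{QS} proved the leading-order TAP formula at high noise, and Yu and Liu \cite{YL} proved it at every noise level. Liu and Yu \cite{LY} then reduced the error to $O_P(1)$, although each of the two quantities fluctuates on the scale $\sqrt p$. Ding and Sun \cite{DS} had conjectured accuracy of this order for the Ising perceptron. The argument of \cite{LY} represents the posterior as a Gaussian measure conditioned on its radius. Its authors ask whether their bound is sharp, what the limit of the error is, and whether such quantitative results hold for nonspherical priors \cite[Section~1.3]{LY}.

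For product priors, the limit of the free energy is given by the replica formula \cite{BKMMZ,RP}. Under a nondegeneracy condition, Celentano, Fan, Lin, and Mei \cite{CFLM} constructed a local optimizer of the TAP functional that recovers the posterior marginals and the leading order of the free energy. Recent TAP formulas for two-spin models with general interaction matrices \cite{BBF} also concern the leading order. Constant-order Gaussian limits are known for symmetric models in their high-temperature phase, including the Sherrington--Kirkpatrick model \cite{ALR}, spiked matrices \cite{BM,OMH}, and symmetric perceptrons \cite{DGHL}. In those results the centering is deterministic. In a linear model the posterior has a random center of norm of order $\sqrt p$, and a constant-order limit appears only after the random TAP optimum is subtracted.

The present paper answers the first two questions of Liu and Yu under their own hypotheses. It answers the third, for the free energy, for product priors and Gaussian designs.

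\subsection{Problem setup and notation}
Let $\alpha_p:=n/p\to\alpha\in(0,\infty)$ and fix $\Delta>0$. The data are
\[
Y=X\beta^\star+W,\qquad \beta^\star\sim\pi,\qquad W\sim N(0,\Delta I_n),
\]
where $X\in\mathbb R^{n\times p}$, $\beta^\star$, and $W$ are independent. Put
\[
Z_p:=\int e^{-\|Y-X\beta\|^2/(2\Delta)}\,\pi(d\beta),\qquad F_p:=\frac1p\log Z_p .
\]
Thus $(2\pi\Delta)^{-n/2}Z_p$ is the density of $Y$ given $X$. We write $\beta^1,\beta^2$ for conditionally independent posterior samples. Constants $c,C>0$ do not depend on $p$.

\medskip\noindent\textit{The spherical prior.}
When $\pi$ is uniform on $S^{p-1}(\sqrt p)$, we write $F_p^S$ for $F_p$. Let $F^S_\TAP$ be the maximum over $\|a\|<\sqrt p$ of
\[
f_\TAP(a):=-\frac{\|Y-Xa\|^2}{2\Delta p}-\frac{\alpha_p}2\log\Big(1+\frac{1-\|a\|^2/p}{\alpha_p\Delta}\Big)+\frac12\log\Big(1-\frac{\|a\|^2}p\Big).
\]
With $\mu_{\alpha_p}$ the Marchenko--Pastur law of ratio $p/n$, define
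\[
\cD_p(z):=\log\det(I+X^\top X/z)-p\int\log(1+x/z)\,d\mu_{\alpha_p}(x).
\]
The hypotheses of \cite{LY} read as follows.

\begin{assump}[Spectral regularity]\label{as:sph}
We have $|\alpha_p-\alpha|=O(p^{-1/2})$ and $\mathbb P(\|X\|_\op\le C_X)\to1$ for a constant $C_X$. For each fixed $z>0$, $\cD_p(z)=O_P(1)$ and $\cD_p'(z)=O_P(\sqrt p)$.
\end{assump}

Let $E\in(0,1)$ solve $1/E=1+1/(\Delta+E/\alpha)$, let $E_p$ solve the same equation with $\alpha_p$, and set $\kappa_S:=(1-E)^2/\alpha\in(0,1)$.

\medskip\noindent\textit{Product priors.}
Now let $\pi=P_0^{\otimes p}$, with $P_0$ compactly supported. For a product measure $Q=\bigotimes_jQ_j$ on the support of $\pi$, let $m_j$ and $v_j$ be the mean and variance of $Q_j$, and put
\[
D:=\diag(v_j),\qquad V:=\frac1n\Tr D,\qquad \gamma:=\frac1{\Delta+V},\qquad r:=\frac{Y-Xm}\Delta .
\]
The TAP functional of \cite{CFLM,KMTZ} and its normalized optimum are
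\begin{equation}\label{eq:tap}
\cF(Q):=-\KL(Q\|\pi)-\frac{\|Y-Xm\|^2}{2\Delta}-\frac n2\log\Big(1+\frac V\Delta\Big),\qquad F_\TAP:=\frac1p\max_Q\cF(Q).
\end{equation}
The set $\mathcal M_p$ of maximizers is nonempty by weak compactness and upper semicontinuity.

The limits are expressed through a scalar channel. For $\lambda\in\mathbb R$ and $\gamma>0$, define the probability measure
\[
P_{\lambda,\gamma}(db):=e^{\lambda b-\gamma b^2/2-A(\lambda,\gamma)}P_0(db).
\]
Denote its first four cumulants by $m,v,c_3,c_4$, and put $\iota:=\KL(P_{\lambda,\gamma}\|P_0)$. All of these are functions of $(\lambda,\gamma)$. Let $\sE_\gamma$ denote integration in $\lambda$ against
\[
f_\gamma(\lambda):=(2\pi\gamma)^{-1/2}e^{-\lambda^2/(2\gamma)+A(\lambda,\gamma)},
\]
the density of $\gamma b+\sqrt\gamma z$ for independent $b\sim P_0$ and $z\sim N(0,1)$. The mutual information of this channel is $i(\gamma):=\sE_\gamma\iota$. The replica-symmetric potential is
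\[
\Psi(\gamma):=i(\gamma)+\frac\alpha2\big(\Delta\gamma-\log(\Delta\gamma)\big),
\]
and $\Psi_p$ denotes the same function with $\alpha_p$ in place of $\alpha$.

\begin{assump}[Nondegenerate product model]\label{as:prod}
The entries of $X$ are i.i.d.\ $N(0,1/n)$. The law $P_0$ has compact support and is not a point mass. The function $\Psi$ has a unique global minimizer $\gamma_\star$, and $\Psi''(\gamma_\star)>0$.
\end{assump}

We use the standard identities $i'=\frac12\sE_\gamma v$ and $i''=-\frac12\sE_\gamma v^2$ \cite{GSV,GWSV}. For any such $P_0$ and any $\alpha$, the condition on $\Psi$ holds for almost every $\Delta$. Indeed, the minimizer is unique wherever the concave function $\Delta\mapsto\min\Psi+\frac\alpha2\log\Delta$ is differentiable. A degenerate critical point occurs only when $\Delta$ is a critical value of $\gamma\mapsto1/\gamma-\sE_\gamma v/\alpha$, and these values form a null set by Sard's theorem. Other local minima of $\Psi$ are allowed, so the assumption covers the phase in which approximate message passing is suboptimal.

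With $\sE_\star:=\sE_{\gamma_\star}$, set
\begin{equation}\label{eq:constants}
V_\star:=\frac{\sE_\star v}\alpha,\quad
\kappa:=\frac{\gamma_\star^2\,\sE_\star v^2}\alpha,\quad
\chi:=\frac{\gamma_\star^2\,\sE_\star c_4}\alpha,\quad
\omega:=1-\kappa+\frac\chi2,\quad \nu:=1-\kappa+\chi .
\end{equation}
The conditions $\Psi'(\gamma_\star)=0$ and $\Psi''(\gamma_\star)>0$ say that $\gamma_\star(\Delta+V_\star)=1$ and $\kappa<1$. We show after \eqref{eq:scalar} that $\nu,\omega>0$.

\subsection{Contributions and main results}
The closest earlier result is \cite[Theorem~2]{LY}. It gives $p(F_p^S-F^S_\TAP)=O_P(1)$ and shows that each of the two free energies fluctuates on the exact scale $p^{-1/2}$. We improve it in three ways.
\begin{itemize}
\item \emph{The limit of the spherical error.} Under the same assumptions, we identify $p(F_p^S-F_\TAP^S)$ up to $o_P(1)$. The bound of \cite{LY} is sharp for every i.i.d.\ design with finite fourth moment.
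\item \emph{Constant-order accuracy for product priors.} We obtain the joint limit law of the TAP error and the free energy. This covers, for example, Rademacher, sparse discrete, and bounded spike-and-slab priors, for which Gaussian conditioning and the ridge surrogate are unavailable.
\item \emph{Vanishing error after a correction.} In both models, an explicit log-determinant term reduces the error in $\log Z_p$ to $o_P(1)$.
\end{itemize}

The spherical result refines the exact identities of \cite{LY}. The product result needs a different argument. We parametrize the data by a TAP stationary point and an independent Gaussian matrix. The Kac--Rice formula expresses the expected number of stationary points near the posterior center through a Jacobian and the ratio $Z_pe^{-\cF}$. A restricted first-moment computation bounds this expectation by $1+o(1)$, while the global maximizer contributes $1-o(1)$. Equality of the two bounds and a restricted second moment force $Z_pe^{-\cF}$ to be asymptotically a function of the Jacobian. In particular, no global optimization over replica overlaps is needed.

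Several ingredients come from earlier work. The Kac--Rice formula was applied to TAP functionals in \cite{FMM}, and Gordon's inequality in \cite{CFLM}. Moments conditional on a critical point or an approximate TAP solution appear in \cite{Bol,DS,Sub}, and models with a planted TAP point in \cite{Hua,HMP}. Exhausting a second moment by an explicit statistic is the principle of small subgraph conditioning \cite{Jan}; here a single log-determinant replaces the cycle counts. A related determinant occurs in the adaptive TAP functional \cite{OW}.

\begin{thm}[The spherical TAP error]\label{thm:sph}
Under Assumption~\ref{as:sph},
\begin{equation}\label{eq:sph}
p(F_p^S-F^S_\TAP)=c_S-\frac12\cD_p(\Delta)+o_P(1),\qquad c_S:=-\frac12\log\Big(2E-\frac{E^2}{1-\kappa_S}\Big).
\end{equation}
If the $\sqrt nX_{ij}$ are i.i.d.\ copies of a variable with mean $0$, variance $1$, and finite fourth moment $3+k_4$, then
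\begin{equation}\label{eq:sphlaw}
p(F_p^S-F^S_\TAP)\xrightarrow{d}N\Big(c_S+\frac{k_4\kappa_S-\log(1-\kappa_S)}4,\ \frac{k_4\kappa_S-2\log(1-\kappa_S)}4\Big),
\end{equation}
and the limiting variance is positive.
\end{thm}

For the main result, define the centered log-determinant
\[
\mathcal L(Q):=\log\big|\det\big(I+D(X^\top X/\Delta-\gamma I)\big)\big|+n\log(\Delta\gamma)+n\gamma V .
\]

\begin{thm}[The TAP error for product priors]\label{thm:prod}
Under Assumption~\ref{as:prod},
\begin{align}
p(F_p-F_\TAP)&\xrightarrow{d}N\Big(\frac14\log(1-\kappa)-\frac12\log\omega,\ -\frac12\log(1-\kappa)\Big),\label{eq:gap}\\
\sqrt p\,(F_p+\min\Psi_p)&\xrightarrow{d}N(0,\varsigma^2),\qquad \varsigma^2:=\sE_\star\iota^2-(\sE_\star\iota)^2+\frac{\alpha\omega}2 .\label{eq:clt}
\end{align}
The convergence is joint, the two limits are independent, and both variances are positive. Moreover, with probability tending to one $\cF$ has a unique maximizer $\widehat Q$, and
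\begin{equation}\label{eq:corrected}
\log Z_p=\cF(\widehat Q)-\frac12\mathcal L(\widehat Q)+\frac12\log\frac\nu\omega+o_P(1).
\end{equation}
\end{thm}

In particular, $|F_p-F_\TAP|$ is of exact order $p^{-1}$, and \eqref{eq:clt} also holds with $F_\TAP$ in place of $F_p$.

\subsection{Future directions}
Theorem~\ref{thm:prod} does not cover phase transitions. The variance in \eqref{eq:gap} diverges as $\kappa\uparrow1$, which suggests an unbounded error at a critical point. The proof also uses the Gaussian law of the design throughout. By analogy with \eqref{eq:sphlaw}, we expect fourth-cumulant terms for other i.i.d.\ designs. Finally, we do not prove a product-prior counterpart of the $O_P(1)$ approximation of the posterior mean in \cite{LY}.

\section{The TAP Error in the Spherical Model}
This section proves Theorem~\ref{thm:sph}. We first show that Assumption~\ref{as:sph} implies a stronger resolvent estimate than the one it states.

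\begin{lem}\label{lem:remez}
Under Assumption~\ref{as:sph}, $|\cD_p'(\Delta)|+|\cD_p''(\Delta)|=o_P(p^{1/4})$.
\end{lem}

\begin{proof}
When $\|X\|_\op\le C_X$, the function $\cD_p$ is analytic and bounded by $Cp$ on $|z-\Delta|\le\Delta/2$. Let $P$ be its Taylor polynomial at $\Delta$ of degree $k=\lceil\log_2p\rceil$. Then $|\cD_p-P|\le C$ on $[3\Delta/4,5\Delta/4]$. Let $\eta_p$ be the fraction of this interval on which $|\cD_p|>\log p$. Pointwise tightness and dominated convergence give $\E\eta_p\to0$.

By the Remez inequality, a polynomial of degree $k$ that is bounded by $M$ outside a fraction $\eta\le1/2$ of an interval is bounded by $Me^{Ck\sqrt\eta}$ on the whole interval. By Markov's polynomial inequality, each derivative costs a further factor $Ck^2$ \cite[Section~5.1]{BE}. Hence
\[
|P'(\Delta)|+|P''(\Delta)|\le Ck^4(\log p)e^{Ck\sqrt{\eta_p}}=p^{o_P(1)}
\]
with probability tending to one.
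\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sph}]
Put $\Sigma:=(I+X^\top X/\Delta)^{-1}$ and $a:=\Sigma X^\top Y/\Delta$. Let $\rho$ be the density of the squared norm of an $N(a,\Sigma)$ vector. We use the following facts from \cite[Sections~2 and~3]{LY}. With $R_p$ their ridge optimum,
\begin{align}
p(F_p^S-R_p)&=-\tfrac12\cD_p(\Delta)+\log\big(\sqrt{4\pi p}\,\rho(p)\big)+o(1),\label{eq:LY1}\\
p\big(f_\TAP(a+b)-R_p\big)&=-\tfrac12b^\top\Sigma^{-1}b-p\,g_p\big(\|a+b\|^2/p\big).\label{eq:LY2}
\end{align}
Here $g_p$ and $g_p'$ vanish at $1-E_p$, and $2g_p''(q)=(1-q)^{-2}-\alpha_p(\alpha_p\Delta+1-q)^{-2}$. Moreover, $\delta_p:=(\|a\|^2-p(1-E_p))/\sqrt p$ is $O_P(1)$, all maximizers $b$ of \eqref{eq:LY2} have norm $O_P(1)$, and $\int\Delta(x+\Delta)^{-1}d\mu_{\alpha_p}=E_p$.

Differentiating the last identity and the equation for $E$ in $\Delta$ gives
\[
\int\frac{\Delta^2}{(x+\Delta)^2}\,d\mu_\alpha=E-\Delta\,\partial_\Delta E=\frac{E^2}{1-\kappa_S}=:E_2 .
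\]
Lemma~\ref{lem:remez} now yields $\Tr\Sigma=pE_p+o_P(\sqrt p)$ and $\Tr\Sigma^2=pE_2+o_P(p)$. Given $X$, the vector $a$ is the sum of $(I-\Sigma)\beta^\star$ and an independent $N(0,\Sigma-\Sigma^2)$ vector. So $a^\top\Sigma a$ has conditional mean $\Tr(\Sigma-\Sigma^2)$ and conditional variance $O(p)$. It follows that $\rho$ has mean $p+\sqrt p\,(\delta_p+o_P(1))$ and variance
\[
2\Tr\Sigma^2+4a^\top\Sigma a=p(\sigma_S^2+o_P(1)),\qquad \sigma_S^2:=4E-2E_2 .
\]
The centered characteristic function of $\rho$ is bounded by $(1+ct^2)^{-p/4}$, and near zero its logarithm equals its quadratic term up to $O(p|t|^3)$ \cite[Appendix~C]{LY}. Fourier inversion and dominated convergence therefore give
\begin{equation}\label{eq:llt}
\log\big(\sqrt{4\pi p}\,\rho(p)\big)=c_S-\frac{\delta_p^2}{2\sigma_S^2}+o_P(1).
\end{equation}

Next, $g_p''(1-E_p)\to1/(2E_2)$. Uniformly for bounded $b$, the right side of \eqref{eq:LY2} is thus
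\[
-\frac12b^\top\Sigma^{-1}b-\frac{(\delta_p+2\langle a,b\rangle/\sqrt p)^2}{4E_2}+o_P(1).
\]
The maximizer of this quadratic also has norm $O_P(1)$. Maximizing it gives
\[
p(F^S_\TAP-R_p)=-\frac{\delta_p^2}{2(2E_2+4a^\top\Sigma a/p)}+o_P(1)=-\frac{\delta_p^2}{2\sigma_S^2}+o_P(1).
\]
We subtract this from \eqref{eq:LY1} and use \eqref{eq:llt}. The terms in $\delta_p^2$ cancel, which proves \eqref{eq:sph}.

The i.i.d.\ designs satisfy the spectral conditions by \cite[Appendix~A]{LY}. For them we use the central limit theorem for linear spectral statistics \cite{PZ}, \cite[Theorem~3.4]{YZB}. If $f$ is analytic near $[0,(1+\alpha^{-1/2})^2]$ and $f(|1+\alpha^{-1/2}e^{\mathrm i\theta}|^2)=a_0+2\sum_{k\ge1}a_k\cos k\theta$, then
\[
\Tr f(X^\top X)-p\int f\,d\mu_{\alpha_p}\xrightarrow dN\Big(\sum_{k\ge1}a_{2k}+k_4a_2,\ 2\sum_{k\ge1}ka_k^2+k_4a_1^2\Big).
\]
The equation for $E$ gives $\Delta+|1+\alpha^{-1/2}e^{\mathrm i\theta}|^2=|1+\sqrt{\kappa_S}\,e^{\mathrm i\theta}|^2/(1-E)$. For $f(x)=\log(1+x/\Delta)$ we obtain $a_k=(-1)^{k-1}\kappa_S^{k/2}/k$, and \eqref{eq:sphlaw} follows. The variance is positive because $k_4\ge-2$.
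\end{proof}

\section{Localization of TAP Maximizers for Product Priors}
Assumption~\ref{as:prod} is in force from now on. This section provides the leading-order information needed for Theorem~\ref{thm:prod}.

Call $(\lambda,\gamma)\in\mathbb R^p\times(0,\infty)$ a \emph{stationary point} if $Q=\bigotimes_jP_{\lambda_j,\gamma}$ satisfies
\begin{equation}\label{eq:stat}
h:=\lambda-\gamma m=X^\top r,\qquad \gamma(\Delta+V)=1 .
\end{equation}
Every $Q\in\mathcal M_p$ is of this form. To see this, differentiate the last two terms of $\cF$ along a segment starting at $Q_j$ and use the convexity of $\KL$. This shows that $Q_j$ maximizes $Q'\mapsto\int(\lambda_jb-\gamma b^2/2)\,dQ'-\KL(Q'\|P_0)$, where $\lambda=X^\top r+\gamma m$. Hence $Q_j=P_{\lambda_j,\gamma}$.

The only result about the posterior that we import is the following.

\begin{lem}[Barbier et al.\ {\cite[Theorems~1 and~2]{BKMMZ}}]\label{lem:replica}
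For all $\alpha,\Delta>0$, $F_p\to-\min\Psi$ in probability and in mean. Under Assumption~\ref{as:prod}, $\langle\beta^1,\beta^2\rangle/p\to q_\star:=\sE_\star m^2$ in probability.
\end{lem}

The cited results give the limits of the absolute overlap and of the optimal prediction error. For the linear channel the latter determines the mean overlap, which fixes the sign. Their design is normalized by $p$ rather than $n$, which replaces $\Delta$ by the convergent sequence $\alpha_p\Delta$. This is harmless: $F_p$ is equicontinuous in the noise level, the first two moments of the overlap are monotone in it, and Assumption~\ref{as:prod} is an open condition.

We next bound the TAP functional from above, treating the response as a free variable $y$.

\begin{lem}\label{lem:gordon}
Let $\varphi$ be bounded and Lipschitz. There is $C$ such that, for $|\theta|\le1$,
\[
\int\E_X\sup_Q\exp\Big\{\cF(Q;X,y)+\frac\Delta4\big(\|r\|-\sqrt{n\gamma}\big)^2+\theta\sum_j\big(\varphi(m_j)-\sE_\gamma\varphi(m)\big)\Big\}\frac{dy}{(2\pi\Delta)^{n/2}}\le e^{Cp\theta^2+o(p)} .
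\]
\end{lem}

\begin{proof}
The values $\gamma(Q)$ lie in a fixed compact subset of $(0,\infty)$. We cover the product measures by polynomially many cells $\{a\le\|m\|\le a+1,\ |\gamma-t^2|\le1/n\}$ and treat one cell. Put $\psi(Q):=-\KL(Q\|\pi)+\theta\sum_j\varphi(m_j)$. On the cell, $\frac\Delta4(\|r\|-\sqrt{n\gamma})^2\le\frac\Delta2(\|r\|-t\sqrt n)^2+O(1)$. The exponent is therefore at most
\begin{equation}\label{eq:cell}
\psi(Q)-t\sqrt n\,\|y-Xm\|+\frac n2\big(\Delta t^2+\log(\Delta t^2)\big)-p\theta\,\sE_{t^2}\varphi(m)+o(p).
\end{equation}
Let $g_0\in\mathbb R$, $g\in\mathbb R^p$, and $g'\in\mathbb R^n$ be independent standard Gaussians. Gordon's comparison theorem \cite{Gor} says that
\[
\sup_Q\big\{\psi(Q)-t\sqrt n\,\|y-Xm\|+t\|m\|g_0\big\}
\]
is stochastically dominated by
\[
\sup_Q\big\{\psi(Q)+t\langle g,m\rangle-t\big\|\sqrt n\,y-\|m\|g'\big\|\big\}.
\]
Take exponential moments. On the left, restricting to $g_0\ge0$ extracts a factor at least $\frac12e^{t^2a^2/2}$. On the right, replacing $\|m\|g'$ by $ag'$ costs at most $e^{t\|g'\|}$, whose mean is $e^{o(p)}$. Also $\int e^{-t\sqrt n\|y\|}dy=(2\pi/(et^2))^{n/2}e^{o(p)}$. Consequently,
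\begin{equation}\label{eq:aftergordon}
\int\E\sup_Qe^{\psi(Q)-t\sqrt n\|y-Xm\|}\frac{dy}{(2\pi\Delta)^{n/2}}\le(e\Delta t^2)^{-n/2}e^{-t^2a^2/2+o(p)}\,\E\sup_Qe^{\psi(Q)+t\langle g,m\rangle}.
\end{equation}
Now
\[
\psi(Q)+t\langle g,m\rangle=\frac{t^2}2(\|m\|^2+nV)+\sum_j\big\{A(tg_j,t^2)-\KL(Q_j\|P_{tg_j,t^2})+\theta\varphi(m_j)\big\}.
\]
By Pinsker's inequality, the $j$th summand is at most $A(tg_j,t^2)+\theta\varphi(m(tg_j,t^2))+C\theta^2$. The weight $e^{A(tg_j,t^2)}$ turns the law of $tg_j$ into $f_{t^2}$. So the last expectation in \eqref{eq:aftergordon} is at most
\[
\exp\Big\{\frac{t^2a^2}2+\frac n2(1-\Delta t^2)+p\theta\,\sE_{t^2}\varphi(m)+Cp\theta^2+o(p)\Big\}.
\]
Combining this with \eqref{eq:cell} and \eqref{eq:aftergordon} leaves $Cp\theta^2+o(p)$ in the exponent.
\end{proof}

Markov's inequality gives the following consequence. Suppose $X'$ has the law of $X$, and $Y'$ has conditional density $(2\pi\Delta)^{-n/2}Z'(X',\cdot)$. Then the exponent in Lemma~\ref{lem:gordon}, evaluated at $(X',Y')$, is at most
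\begin{equation}\label{eq:markov}
\log Z'(X',Y')+Cp\theta^2+o_P(p)\qquad\text{simultaneously for all }Q .
\end{equation}

\begin{lem}\label{lem:local}
Uniformly over $Q\in\mathcal M_p$, the following limits hold in probability:
\[
\gamma\to\gamma_\star,\qquad \frac{\|r\|^2}n\to\gamma_\star,\qquad \frac1p\sum_j\delta_{\lambda_j}\to f_{\gamma_\star}\ \text{weakly},\qquad \frac{\langle\beta^a-m,\beta^b-m\rangle}n\to V_\star\mathbf 1_{a=b}.
\]
Moreover, $\sup_{\mathcal M_p}\|\lambda\|^2\le Cp$ with probability tending to one.
\end{lem}

\begin{proof}
The last claim follows from \eqref{eq:stat} and the usual bounds on $\|X\|_\op$ and $\|Y\|$.

\medskip\noindent\textit{The optimal value.}
Let $Q^B$ be the product of the posterior marginals, with mean $m^B$. Put $\mathcal I(n,p):=I(\beta^\star;Y\mid X)=-\E\log Z_p-n/2$. Revealing $k=\lfloor\epsilon p\rfloor$ coordinates leaves the same model with $p-k$ columns. Independence of the coordinates, the chain rule, and Lemma~\ref{lem:replica} give
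\[
\frac1p\E\,\KL(Q^B\|\pi)=I(\beta_1^\star;X,Y)\le\frac{\mathcal I(n,p)-\mathcal I(n,p-k)}k\longrightarrow\frac{\min\Psi-\min(\Psi-\epsilon i)}\epsilon .
\]
Since the minimizer is unique, the limit tends to $i(\gamma_\star)$ as $\epsilon\downarrow0$. For the same reason,
\begin{equation}\label{eq:envelope}
\partial_\Delta\min\Psi=\frac\alpha2\Big(\gamma_\star-\frac1\Delta\Big).
\end{equation}
The function $\mathcal I$ is concave in $1/\Delta$, so its normalized derivative converges. The I-MMSE identity \cite{GSV} then gives
\[
\E\|Y-Xm^B\|^2=n\Delta-\E\|X(\beta^\star-m^B)\|^2=n\Delta+2\Delta^2\partial_\Delta\mathcal I=n\Delta^2\gamma_\star+o(p).
\]
Lemma~\ref{lem:replica} also gives $\E V(Q^B)\to V_\star$. By Jensen's inequality, $\liminf\E\cF(Q^B)/p\ge-\min\Psi$. On the other hand, $F_\TAP\le0$, and \eqref{eq:markov} with $\theta=0$ gives $F_\TAP\le-\min\Psi+o_P(1)$. Hence $F_\TAP=-\min\Psi+o_P(1)=F_p+o_P(1)$.

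\medskip\noindent\textit{The empirical distribution.}
Apply \eqref{eq:markov} to $(X,Y)$, first with $\theta=0$ and then with small $\theta$ of either sign. Uniformly over $\mathcal M_p$, we get $\|r\|^2/n-\gamma\to0$ and $p^{-1}\sum_j\varphi(m_j)-\sE_\gamma\varphi(m)\to0$ in probability. Pass to a subsequence on which these limits, for a countable determining family of $\varphi$, and the limit of $F_\TAP$ hold almost surely. Consider any sequence of maximizers along which $\gamma\to\bar\gamma$. Since $m(\cdot,\gamma)$ is strictly increasing, the empirical law of the $\lambda_j$ converges to $f_{\bar\gamma}$. Since $\iota\ge0$, Fatou's lemma gives $-\min\Psi=\lim F_\TAP\le-\Psi(\bar\gamma)$. Thus $\bar\gamma=\gamma_\star$, which proves the first three limits.

\medskip\noindent\textit{The overlap with the signal.}
Put $e:=\beta^\star/\|\beta^\star\|$ (any unit vector if $\beta^\star=0$), $z_1:=\sqrt nXe$, and $z_2:=W/\sqrt\Delta$. For a small fixed $t\in\mathbb R^3$, define
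\begin{gather*}
z_1':=z_1\cos t_3+z_2\sin t_3,\qquad z_2':=z_2\cos t_3-z_1\sin t_3,\\
X':=X+n^{-1/2}(z_1'-z_1)e^\top,\qquad Y':=(1+t_1)X'\beta^\star+(1+t_2)\sqrt\Delta\,z_2' .
\end{gather*}
The triple $(X',\beta^\star,z_2')$ has the law of $(X,\beta^\star,z_2)$. So $Z'$ in \eqref{eq:markov} is $(1+t_2)^{-n}$ times the partition function of a model with noise level $\Delta(1+t_2)^2/(1+t_1)^2$. By Lemma~\ref{lem:replica} and \eqref{eq:envelope}, uniformly over $Q\in\mathcal M_p$,
\[
\frac1n\big(\cF(Q;X',Y')-\cF(Q)\big)\le-\gamma_\star V_\star t_1-\gamma_\star\Delta t_2+o(|t|)+o_P(1).
\]
Direct expansion shows that, with probability tending to one, the left side equals
\[
-t_1\frac{\langle r,X\beta^\star\rangle}n-t_2\frac{\langle r,W\rangle}n-\frac{t_3\sqrt n}{\sqrt\Delta\,\|\beta^\star\|}\Big\{\frac{\langle\beta^\star,\beta^\star-m\rangle}n\frac{\langle r,W\rangle}n-\Delta\frac{\langle r,X\beta^\star\rangle}n\Big\}+O(|t|^2).
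\]
Take $t$ along each coordinate axis with both signs, and let $p\to\infty$ and then $t\to0$. We obtain, in turn,
\[
\frac{\langle r,X\beta^\star\rangle}n\to\gamma_\star V_\star,\qquad\frac{\langle r,W\rangle}n\to\gamma_\star\Delta,\qquad\frac{\langle\beta^\star,\beta^\star-m\rangle}n\to V_\star .
\]
Since $\|\beta^\star\|^2/p\to q_\star+\alpha V_\star$, it follows that $\langle\beta^\star,m\rangle/p\to q_\star$. The same limits hold for $\beta^a$, because $(X,Y,\beta^a)$ has the law of $(X,Y,\beta^\star)$. Together with $\|m\|^2/p\to q_\star$ and Lemma~\ref{lem:replica}, this proves the fourth limit.
\end{proof}

\section{The TAP Error for Product Priors}
This section proves Theorem~\ref{thm:prod}. At a stationary point, put $u:=\beta-m$. Then
\[
\log\frac{dQ}{d\pi}(\beta)=\KL(Q\|\pi)+\langle h,u\rangle-\frac\gamma2(\|u\|^2-nV).
\]
Change measure from $\pi$ to $Q$ in $Z_p$. The terms linear in $u$ cancel by \eqref{eq:stat}, and we obtain the exact identity
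\begin{equation}\label{eq:ratio}
\cR:=Z_pe^{-\cF(Q)}=(\Delta\gamma)^{-n/2}\int\exp\Big\{\frac\gamma2(\|u\|^2-nV)-\frac{\|Xu\|^2}{2\Delta}\Big\}\,dQ .
\end{equation}

We also need four scalar identities. Regard $h=\lambda-\gamma m$ as a scalar function, and put $s:=h^2/\gamma+\gamma v-1$. With primes denoting derivatives in $\lambda$, we have $\gamma f_\gamma'=-hf_\gamma$ and $\gamma f_\gamma''=sf_\gamma$. Hence $\sE_\gamma[h\varphi]=\gamma\sE_\gamma\varphi'$ and $\sE_\gamma[s\varphi]=\gamma\sE_\gamma\varphi''=\sE_\gamma[h\varphi']$. In particular, $\sE_\gamma s=0$. Using $h'=1-\gamma v$ and $\iota'=hv-\gamma c_3/2$, we get
\begin{equation}\label{eq:scalar}
\begin{aligned}
\sE_\star[hc_3]&=\alpha\chi/\gamma_\star,&\sE_\star[h^2v]&=\alpha(\nu-\Delta\gamma_\star),\\
\sE_\star[s^2]&=2-\alpha(4\gamma_\star V_\star-2\kappa+\chi),\qquad&\sE_\star[s\iota]&=\alpha(\omega-\Delta\gamma_\star).
\end{aligned}
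\end{equation}
The second identity shows that $\nu\ge\Delta\gamma_\star>0$. Therefore $\omega=(1-\kappa+\nu)/2>0$.

\subsection{An Exact Change of Variables}
We first solve the second equation in \eqref{eq:stat}. Let $\gamma_p\to\gamma_\star$ be the minimizer of $\Psi_p$, and let $\Gamma$ be a small compact interval around $\gamma_\star$. For $\gamma\in\Gamma$, define $T_\gamma:\mathbb R\to\mathbb R$ by
\[
\partial_\gamma T_\gamma\ell=\frac12\Big(m(T_\gamma\ell,\gamma)+\frac{T_\gamma\ell}\gamma\Big),\qquad T_{\gamma_p}\ell=\ell .
\]
This is a rescaled heat-flow transport, as in \cite{KM}. The velocity is smooth and Lipschitz in space. It equals the conditional mean of $\partial_\gamma(\gamma b+\sqrt\gamma z)$ given $\gamma b+\sqrt\gamma z$, so $f_\gamma$ solves the associated continuity equation. Thus $T_\gamma$ is an increasing diffeomorphism, and
\begin{equation}\label{eq:transport}
f_\gamma(T_\gamma\ell)\,T_\gamma'(\ell)=f_{\gamma_p}(\ell),\qquad|T_\gamma^{\pm1}\ell-\ell|\le C|\gamma-\gamma_p|(1+|\ell|).
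\end{equation}
Let $\dot\varphi:=\partial_\gamma\varphi+\frac12(m+\lambda/\gamma)\varphi'$ be the derivative along the flow, so that $\partial_\gamma\sE_\gamma\varphi=\sE_\gamma\dot\varphi$. As $|\lambda|\to\infty$, the measure $P_{\lambda,\gamma}$ concentrates at an endpoint of the support of $P_0$. Hence $v\to0$ and $\dot m=o(|\lambda|)$, uniformly in $\gamma\in\Gamma$. From $\dot s=-2h\dot m+v+\gamma\dot v$ and the formula for $\iota'$, we see that $\dot v$, $\dot s$, and $\dot\iota$ are all $o(\lambda^2)$.

Fix a large constant $K$ and a sequence $\epsilon_p\downarrow0$. The sequence will be taken to decrease sufficiently slowly; in particular, $\epsilon_p\sqrt p\to\infty$. Let $\mathcal V_p$ be the open set of $\ell\in\mathbb R^p$ with $\|\ell\|^2<Kp$ whose empirical law is at bounded-Lipschitz distance less than $\epsilon_p$ from $f_{\gamma_\star}$. For continuous $\varphi=o(\lambda^2)$,
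\begin{equation}\label{eq:lln}
\sup_{\ell\in\mathcal V_p,\ \gamma\in\Gamma}\Big|\frac1p\sum_j\varphi(T_\gamma\ell_j,\gamma)-\sE_\gamma\varphi\Big|\longrightarrow0 .
\end{equation}
In particular, the function
\begin{equation}\label{eq:scalareq}
\gamma\mapsto\gamma-\Big(\Delta+\frac1n\sum_jv(T_\gamma\ell_j,\gamma)\Big)^{-1}
\end{equation}
converges in $C^1(\Gamma)$ to a function that vanishes at $\gamma_\star$ with derivative $1-\kappa>0$. If $\Gamma$ is small and $p$ is large, \eqref{eq:scalareq} has a unique zero $\gamma(\ell)\in\Gamma$, which is smooth in $\ell$. Let $\tau(\ell)$ be its derivative at this zero. Uniformly on $\mathcal V_p$, $\gamma(\ell)\to\gamma_\star$ and $\tau(\ell)\to1-\kappa$.

From now on $\gamma=\gamma(\ell)$ and $\lambda_j=T_\gamma\ell_j$, so that $Q,m,D,V,h$ are functions of $\ell$. Put $S_\varphi:=n^{-1/2}\sum_j(\varphi(\ell_j,\gamma_p)-\sE_{\gamma_p}\varphi)$. Evaluating \eqref{eq:scalareq} at $\gamma_p$, and applying \eqref{eq:lln} to $\dot s$ and $\dot\iota$, gives, uniformly on $\mathcal V_p$,
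\begin{equation}\label{eq:linear}
\sqrt n\,|\gamma-\gamma_p|\le C|S_v|,\qquad \frac1{\sqrt n}\sum_j\big(\varphi(\lambda_j,\gamma)-\sE_\gamma\varphi\big)=S_\varphi+o(|S_v|)\quad(\varphi=s,\iota).
\end{equation}

For $r\in\mathbb R^n$, put $x:=\|r\|^2/(n\gamma)-1$, and let $\mathcal U_p:=\{(\ell,r):\ell\in\mathcal V_p,\ |x|<\epsilon_p\}$. On $\mathcal U_p$ define
\begin{gather*}
\mu_p(d\ell,dr):=\prod_jf_{\gamma_p}(\ell_j)\,\frac{e^{-\|r\|^2/(2\gamma)}}{(2\pi\gamma)^{n/2}}\,d\ell\,dr,\\
\mathcal B:=\frac1{\tau(\ell)}\exp\Big\{\frac{n\gamma Vx}2-\frac p2\log(1+x)+\frac{\|h\|^2}{2\gamma}\frac x{1+x}\Big\},\qquad M_p:=\int_{\mathcal U_p}\mathcal B\,d\mu_p .
\end{gather*}
Let $\Q$ be the following law. Draw $(\ell,r)$ from $M_p^{-1}\mathcal B\,d\mu_p$, draw $X$ from its Gaussian law conditioned on $X^\top r=h$, and set $Y=Xm+\Delta r$. Under $\Q$, the pair $(\lambda,\gamma)$ is a stationary point, and
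\begin{equation}\label{eq:G}
X^\top X=ww^\top+G^\top G,\qquad w:=h/\|r\|.
\end{equation}
Here $G\in\mathbb R^{(n-1)\times p}$ has i.i.d.\ $N(0,1/n)$ entries and is independent of $(\ell,r)$.

Finally, let $J$ be the Jacobian determinant in $(\lambda,\gamma)$, at fixed $(X,Y)$, of
\[
\Phi=(\Phi_1,\Phi_2):=\Big(\lambda-\gamma m-\frac{X^\top(Y-Xm)}\Delta,\ \gamma-\frac1{\Delta+V}\Big),
\]
and put $\widehat J:=(\Delta\gamma)^ne^{n\gamma V}J$.

\begin{lem}[Kac--Rice identity]\label{lem:KR}
For every Borel function $F(\ell,r,X)\ge0$,
\[
\E\sum_{(\ell,r)}F=M_p\,\E_\Q\big[F\,|\widehat J|\,\cR\big],
\]
where the sum runs over the $(\ell,r)\in\mathcal U_p$ that represent stationary points for the observed data.
\end{lem}

\begin{proof}
These points are the zeros of $\mathcal G(\ell,r;X,y):=(h-X^\top r,\ Xm+\Delta r-y)$ at $y=Y$. The map $\mathcal G$ is affine and onto in $(X,y)$, since $r\ne0$. Its zero set is therefore a smooth manifold. Apply the area formula to the projection of this manifold on $(X,y)$, and the coarea formula to its projection on $(\ell,r)$. For Borel $F_1\ge0$, this gives
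\[
\int\E_X\sum_{\mathcal G=0}F_1\,dy=\int_{\mathcal U_p}\frac{e^{-\|h\|^2/(2\gamma(1+x))}}{(2\pi\gamma(1+x))^{p/2}}\,\E_X\big[F_1\,|\det\partial_{(\ell,r)}\mathcal G|\ \big|\ X^\top r=h\big]\,d\ell\,dr .
\]
On the right $y=Xm+\Delta r$, and the fraction is the density of $X^\top r$ at $h$. Taking Schur complements, first in $r$ and then in $\gamma$, gives
\[
\det\partial_{(\ell,r)}\mathcal G=\Delta^n\det\partial_\ell\big[\Phi_1(\lambda(\ell),\gamma(\ell))\big]=\frac{\Delta^nJ}{\tau(\ell)}\prod_jT_\gamma'(\ell_j).
\]
Take $F_1=(2\pi\Delta)^{-n/2}Z_pF$, so that the left side is $\E\sum F$. Substitute
\[
Z_p=\cR\,(\Delta\gamma)^{n/2}e^{-\Delta\|r\|^2/2}\prod_je^{-\iota(\lambda_j,\gamma)},\qquad e^{-\iota}=\sqrt{2\pi\gamma}\,f_\gamma\,e^{h^2/(2\gamma)+\gamma v/2}.
\]
The claim follows from \eqref{eq:transport} and $\Delta\|r\|^2=\|r\|^2/\gamma-n\gamma V(1+x)$.
\end{proof}

\begin{lem}\label{lem:mass}
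We have $M_p\to(1-\kappa)^{-1}\omega^{-1/2}$. Under $\Q$, $(\cF(Q)+p\min\Psi_p)/\sqrt p\xrightarrow dN(0,\varsigma^2)$.
\end{lem}

\begin{proof}
In the variables $(\ell,r/\sqrt\gamma)$, the measure $\mu_p$ is the restriction of $f_{\gamma_p}^{\otimes p}\otimes N(0,I_n)$ to an event. This event has probability tending to one if $\epsilon_p$ decreases slowly. Under the product law, $\bar x:=\sqrt n\,x/(1+x)$ is independent of $\ell$ and converges to $N(0,2)$. The vector $(S_v,S_s,S_\iota)$ obeys the central limit theorem.

Use $\|h\|^2/\gamma=\sum_js(\lambda_j,\gamma)-n\gamma V+p$ and \eqref{eq:linear}. Uniformly on $\mathcal U_p$,
\begin{equation}\label{eq:B}
\log(\tau\mathcal B)=\frac12\bar xS_s+b\,\bar x^2+o(1)(\bar x^2+S_v^2),\qquad b:=\frac{\gamma_\star V_\star}2-\frac1{4\alpha}.
\end{equation}
The variable $s$ is centered and subexponential. Hence, for $|x|\le\epsilon_p$, the logarithm of $\E[e^{\bar xS_s/2}\mid\bar x]$ is $(\sE_\star s^2/(8\alpha)+o(1))\bar x^2$. By \eqref{eq:scalar},
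\[
b+\frac{\sE_\star s^2}{8\alpha}=\frac{1-\omega}4<\frac14 .
\]
The chi-square Chernoff bound gives $\mathbb P(|\bar x|>t,\ |x|\le\epsilon_p)\le2e^{-(1/4-o(1))t^2}$, and $S_v$ is uniformly sub-Gaussian. H\"older's inequality removes the term $o(1)S_v^2$, and the strict inequality above persists when the exponent is multiplied by a constant close to one. So $\mathcal B\mathbf 1_{\mathcal U_p}$ is bounded in $L^{1+c}$ for some $c>0$.

We may thus pass to the Gaussian limit in \eqref{eq:B}. This gives $(1-\kappa)M_p\to\omega^{-1/2}$. It also shows that under $\Q$ the variable $S_v$ is tight and $\bar x\to N(0,2/\omega)$. Given $\bar x$, the limit of $S_\iota$ is Gaussian with mean $\bar x\,\sE_\star[s\iota]/(2\alpha)=(\omega-\Delta\gamma_\star)\bar x/2$ and variance $(\sE_\star\iota^2-(\sE_\star\iota)^2)/\alpha$. Finally, by \eqref{eq:linear} and $\Psi_p'(\gamma_p)=0$,
\begin{align*}
\cF(Q)&=-p\Psi_p(\gamma)-\sum_j\big(\iota(\lambda_j,\gamma)-i(\gamma)\big)-\frac{n\Delta\gamma x}2\\
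&=-p\min\Psi_p-\sqrt n\Big(S_\iota+\frac{\Delta\gamma_\star}2\bar x+o_P(1)\Big).
\end{align*}
The last bracket has limiting variance $\varsigma^2/\alpha$.
\end{proof}

\subsection{Determinant and Moment Estimates}
The next two lemmas are conditional on $(\ell,r)$, so the only randomness is $G$ in \eqref{eq:G}. They hold along every deterministic sequence $(\ell,r)\in\mathcal U_p$, and hence uniformly on $\mathcal U_p$. Define
\begin{gather*}
H:=I+D^{1/2}(G^\top G/\Delta-\gamma I)D^{1/2},\qquad\Lambda:=\log|\det H|+(n-1)\log(\Delta\gamma)+n\gamma V,\\
\Lambda_0\sim N\big(\tfrac12\log(1-\kappa),\,-2\log(1-\kappa)\big),\qquad L(t):=\omega^{-1/2}e^{-t/2}.
\end{gather*}

\begin{lem}[Determinants]\label{lem:det}
\begin{enumerate}
\item[(i)] $H\succeq cI$ with probability tending to one, and $\Lambda\xrightarrow d\Lambda_0$.
\item[(ii)] For deterministic vectors $a,a'$ of bounded norm, $a^\top H^{-1}a'=\langle a,a'\rangle+o_P(1)$.
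\item[(iii)] $\mathcal L(Q)=\Lambda+\log\nu+o_P(1)$ and $|\widehat J|=(1-\kappa)\omega e^\Lambda+o_P(1)$. Moreover, $\E_G[\widehat J^4;\|X\|_\op\le K]\le C$.
\end{enumerate}
\end{lem}

The proof is given in Appendix~\ref{app:det}. For $k=1,2$, let $\mathcal E_k$ be the set of $(\beta^1,\dots,\beta^k)$ such that $|\langle u^a,u^b\rangle/n-V\mathbf 1_{a=b}|\le\epsilon_p$ for all $a,b\le k$. Write $\cR^k$ as an integral over $k$ replicas using \eqref{eq:ratio}, and let $\cR_k$ be the contribution of $\mathcal E_k$. Then $\cR_k/\cR^k$ is the posterior probability of $\mathcal E_k$.

\begin{lem}[Restricted moments]\label{lem:mom}
We have $\E_G\cR_2\to\E L(\Lambda_0)^2$. For every bounded continuous $\varphi$,
\[
\E_G[\cR_1\varphi(\Lambda)]\longrightarrow\E[L(\Lambda_0)\varphi(\Lambda_0)].
\]
\end{lem}

The proof is given in Appendix~\ref{app:mom}.

\begin{proof}[Proof of Theorem~\ref{thm:prod}]
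Let $\mathcal A:=\{\|X\|_\op\le K,\ \cR_2\ge(1-\epsilon_p)\cR^2\}$, and put $U:=\cR\mathbf 1_{\mathcal A}$. In the original model, let $N_p$ count the stationary points with $(\ell,r)\in\mathcal U_p$ at which $\mathcal A$ holds. Suppose that $K$ is large and $\epsilon_p$ decreases slowly. Then Lemma~\ref{lem:local} and \eqref{eq:transport} show that, with probability tending to one, $N_p$ counts every global maximizer. By Lemma~\ref{lem:KR},
\begin{equation}\label{eq:count}
\mathbb P(N_p\ge1)\to1,\qquad\E N_p=\E_\Q\big[M_p|\widehat J|U\big].
\end{equation}

On $\mathcal A$ we have $\cR^2\le\cR_2/(1-\epsilon_p)$ and $\cR\le\cR_1/(1-\epsilon_p)$. By Lemma~\ref{lem:mom}, $U$ is bounded in $L^2(\Q)$. Every subsequential limit in law $(U_0,\Lambda_0)$ of $(U,\Lambda)$ satisfies
\begin{equation}\label{eq:squeeze}
\E[U_0\mid\Lambda_0]\le L(\Lambda_0),\qquad\E U_0^2\le\E L(\Lambda_0)^2 .
\end{equation}
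By Lemmas~\ref{lem:mass} and~\ref{lem:det}, $M_p|\widehat J|U$ equals $\omega^{1/2}e^\Lambda U+o_P(1)$. It is bounded in $L^{4/3}(\Q)$ by H\"older's inequality. Along the subsequence, \eqref{eq:count} therefore gives
\[
1\le\lim\E N_p=\omega^{1/2}\,\E\big[e^{\Lambda_0}U_0\big]\le\E e^{\Lambda_0/2}=1 .
\]
So the first inequality in \eqref{eq:squeeze} is an equality almost surely. The second then gives
\[
\E\big(U_0-L(\Lambda_0)\big)^2=\E U_0^2-\E L(\Lambda_0)^2\le0 .
\]
The subsequence was arbitrary, and $L>0$. We conclude that $\E N_p\to1$, that $\Q(\mathcal A)\to1$, and that under $\Q$
\begin{equation}\label{eq:final}
\log\cR=-\frac12\log\omega-\frac\Lambda2+o_P(1),\qquad M_p|\widehat J|U=e^{\Lambda/2}+o_P(1).
\end{equation}

By \eqref{eq:count}, $\E|N_p-1|\to0$. In particular, the maximizer is unique with probability tending to one. By Lemma~\ref{lem:KR}, the joint law of the data and the maximizer is within $o(1)$ in total variation of the measure $M_p|\widehat J|U\,d\Q$. This density is uniformly integrable, so every $o_P(1)$ estimate under $\Q$ holds at $\widehat Q$ in the original model. Now \eqref{eq:final} and Lemma~\ref{lem:det}(iii) prove \eqref{eq:corrected}.

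Under $\Q$, the value $\cF(Q)$ depends only on $(\ell,r)$, while the conditional law of $\Lambda$ converges uniformly in $(\ell,r)$. The Gaussian limit in Lemma~\ref{lem:mass} is thus independent of $\Lambda_0$. Weighting by $e^{\Lambda_0/2}$ preserves this limit and the independence. It changes the law of $\Lambda_0$ to $N(-\frac12\log(1-\kappa),-2\log(1-\kappa))$. Since $\log\cR=p(F_p-F_\TAP)$ at $\widehat Q$, \eqref{eq:final} gives \eqref{eq:gap} and \eqref{eq:clt} jointly.
\end{proof}

\appendix
\section{Fluctuations of the TAP Determinant}\label{app:det}
Both appendices use the following consequences of \eqref{eq:scalar} and \eqref{eq:lln}:
\begin{equation}\label{eq:cov}
\frac{\gamma^2}n\sum_j(c_{4,j}+2v_j^2)\to2\kappa+\chi,\qquad\frac\gamma{\sqrt n}\sum_jw_jc_{3,j}\to\frac\chi{\sqrt{\gamma_\star}},\qquad\Delta+w^\top Dw\to\frac\nu{\gamma_\star}.
\end{equation}
We also set
\begin{equation}\label{eq:sigma}
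\sigma^2:=2\kappa+\chi-\frac{\chi^2}\nu,\qquad\text{so that}\qquad1-\frac{\sigma^2}2=\frac{(1-\kappa)\omega}\nu>0 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
We add the rows of $G$ one at a time. Let $G_k$ consist of the first $k$ rows, and put
\[
H_k:=I+D^{1/2}\Big(\frac{G_k^\top G_k}\Delta-\frac{k\gamma}nI\Big)D^{1/2},\qquad t_k:=\frac1n\Tr(DH_k^{-1}),\qquad b_k:=\frac{\gamma^2}n\Tr\big[(DH_k^{-1})^2\big].
\]
Then $t_0=V$, $b_0\to\kappa$, and $H=H_{n-1}-\gamma D/n$.

\medskip\noindent\textit{A spectral gap.}
For a small fixed $\delta>0$, put $D_\delta:=(D^{-1}-\delta I)^{-1}$ and $V_\delta:=n^{-1}\Tr D_\delta+\delta^2$. Let $g\in\mathbb R^p$ and $g'\in\mathbb R^k$ be standard Gaussians. Outside an event of probability $Ce^{-cn}$, we have $\|D_\delta^{1/2}g\|^2\le nV_\delta$ and $\|g'\|\ge\sqrt k-\delta^2\sqrt n$. Gordon's theorem compares $\sqrt n\|G_ku\|$ with $\|g'\|+\langle g,u\rangle$ on the unit sphere, at the cost of a factor two in the failure probability. It yields, with probability $1-Ce^{-cn}$,
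\[
\|G_ku\|+\sqrt{V_\delta}\,\|D_\delta^{-1/2}u\|\ge\sqrt{k/n}-\delta^2\qquad\text{for all }\|u\|=1 .
\]
By the Cauchy--Schwarz inequality, and since $V_\delta=V+\delta b_0/\gamma^2+O(\delta^2)$,
\[
\frac{\|G_ku\|^2}\Delta+u^\top D^{-1}u-\delta\ge\frac{k/n-2\delta^2}{\Delta+V_\delta}\ge\frac{k\gamma}n-\delta b_0-C\delta^2 .
\]
As $\kappa<1$, a small $\delta$ gives $D^{-1/2}H_kD^{-1/2}\succeq cI$. The same matrix also dominates $D^{-1}-\gamma I$. A convex combination of these two bounds gives $H_k\succeq cI$, with a smaller $c$. By a union bound, this holds for all $k<n$ with probability tending to one. We stop all processes at the first $k$ for which it fails.

\medskip\noindent\textit{The resolvent.}
Let $\E_k$ denote expectation given $G_k$. Before stopping, $M:=(H_k-\gamma D/n)^{-1}$ is positive and bounded. We have $H_{k+1}=M^{-1}+zz^\top/\Delta$ with an independent $z\sim N(0,D/n)$. Put $q:=z^\top Mz\ge0$. Then $\E_kq=t_k+O(1/n)$, and $q-\E_kq$ is $O(n^{-1/2})$ in every $L^j$. The Sherman--Morrison formula gives, in operator norm,
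\begin{equation}\label{eq:step}
\Theta_k:=H_{k+1}^{-1}-H_k^{-1}=\gamma M\Big(\frac Dn-zz^\top\Big)M+\Big(\gamma-\frac1{\Delta+q}\Big)Mzz^\top M+O(n^{-2}).
\end{equation}
Let $B$ be a $G_k$-measurable matrix of bounded norm, and put $q_B:=z^\top MBMz$. Then $\Tr(B\Theta_k)=\gamma\E_kq_B-q_B/(\Delta+q)+O(1/n)$. Expand to second order about the conditional means of $q$ and $q_B$. Since $\gamma=1/(\Delta+V)$,
\begin{equation}\label{eq:trace}
|\E_k\Tr(B\Theta_k)|\le C\big(|t_k-V|+n^{-1}\big),\qquad\Var_k\Tr(B\Theta_k)\le C/n .
\end{equation}
With $B=D$, this gives $\|t_k-V\|_{L^2}\le Cn^{-1}\big(1+\sum_{j<k}\|t_j-V\|_{L^2}\big)$. By Gronwall's inequality, $\|t_k-V\|_{L^2}\le C/n$, and hence $\|q-V\|_{L^2}\le Cn^{-1/2}$.

In $a^\top\Theta_ka'$, the first term of \eqref{eq:step} is a martingale difference of size $O(1/n)$ in $L^2$. The other terms are $O(n^{-3/2})$ in $L^1$. Summing over $k$ proves (ii).

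Next, $b_{k+1}-b_k=\gamma^2n^{-1}\{2\Tr(DH_k^{-1}D\Theta_k)+\Tr[(D\Theta_k)^2]\}$. The first trace is $O(n^{-1/2})$ in $L^1$ by \eqref{eq:trace}. Up to an error of the same order, the second equals $q_D^2/(\Delta+q)^2$, and therefore $b_k^2/\gamma^2$. So $b_{k+1}-b_k=b_k^2/n+O_{L^1}(n^{-3/2})$. As the $b_k$ are bounded, Gronwall's inequality gives
\begin{equation}\label{eq:riccati}
\max_k\Big|b_k-\frac\kappa{1-\kappa k/n}\Big|=o_P(1),\qquad\frac1n\sum_kb_k=-\log(1-\kappa)+o_P(1).
\end{equation}

\medskip\noindent\textit{The log-determinant.}
We have $\det H_{k+1}/\det H_k=(1+q/\Delta)/\det(I+\gamma DM/n)$ and $1+q/\Delta=(1+\gamma(q-V))/(\Delta\gamma)$. Expanding both logarithms gives
\[
\log\frac{\det H_{k+1}}{\det H_k}+\log(\Delta\gamma)+\gamma V=\gamma(q-\E_kq)+\frac{b_k}{2n}-\frac{\gamma^2}2(q-\E_kq)^2+O_{L^1}(n^{-3/2}).
\]
The martingale difference $\gamma(q-\E_kq)$ has conditional variance $2b_k/n+O(n^{-2})$ and fourth moment $O(n^{-2})$. By \eqref{eq:riccati} and the martingale central limit theorem, its sum converges to $N(0,-2\log(1-\kappa))$. The other terms sum to $\frac12\log(1-\kappa)+o_P(1)$. Finally, $\log\det H=\log\det H_{n-1}-\gamma V+o_P(1)$. This proves (i).

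\medskip\noindent\textit{The Jacobian.}
Now put $B:=X^\top X/\Delta-\gamma I$. From $\partial_\gamma A=-(v+m^2)/2$ we get $\partial_\gamma m=-c_3/2-mv$ and $\partial_\gamma v=-c_4/2-v^2-mc_3$. Also $\partial_\lambda\Phi_1=I+BD$, $\partial_\gamma\Phi_1=-m+B\,\partial_\gamma m$, and $\partial_\lambda\Phi_2=\gamma^2c_3^\top/n$. In the Jacobian matrix, add $m_j$ times column $j$ to the last column, for each $j$. Then conjugate by $\diag(D^{1/2},\sqrt n/\gamma)$. The result is
\begin{equation}\label{eq:J}
J=\det\begin{pmatrix}H_X&-\frac12(H_X-I)e\\[2pt] e^\top&1-\frac{\gamma^2}{2n}\sum_j(c_{4,j}+2v_j^2)\end{pmatrix},
\end{equation}
where $H_X:=H+D^{1/2}ww^\top D^{1/2}/\Delta$ and $e:=\gamma D^{-1/2}c_3/\sqrt n$. The vector $w$ has bounded norm, and so does $e$, because $|c_3|\le Cv$. By (ii), the Sherman--Morrison formula, and \eqref{eq:cov},
\[
\frac{\det H_X}{\det H}\to\frac\nu{\Delta\gamma_\star},\qquad e^\top(I-H_X^{-1})e\to\frac{\chi^2}\nu,\qquad\frac J{\det H_X}\to1-\frac{\sigma^2}2
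\]
in probability. Together with \eqref{eq:sigma}, this proves the two expansions in (iii).

For the moment bound, define $\Lambda^+$ like $\Lambda$, with each singular value of $H$ replaced by its maximum with $c$. On the set $\|G\|_\op\le K$, which contains $\|X\|_\op\le K$, the matrix in \eqref{eq:J} differs from $H\oplus1$ by a matrix of bounded rank and norm. Mirsky's singular-value inequality in trace norm gives $\log|\widehat J|\le\Lambda^++C$ there. The same inequality in Frobenius norm shows that $\Lambda^+$ is $C\sqrt p$-Lipschitz in $G$ on this set. Extend it to all $G$ with the same Lipschitz constant. By Gaussian concentration, the extension is uniformly sub-Gaussian about its median. The median is bounded, because by (i) the extension equals the tight variable $\Lambda$ with probability tending to one. The moment bound follows.
\end{proof}

\section{Restricted Moments Around a Stationary Point}\label{app:mom}

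\begin{proof}[Proof of Lemma~\ref{lem:mom}]
For $k\le2$ independent samples from $Q$, put
\[
\Xi_{ab}:=\frac\gamma{\sqrt n}\big(\langle u^a,u^b\rangle-nV\mathbf 1_{a=b}\big),\qquad\eta_a:=\langle w,u^a\rangle .
\]
Gaussian integration gives
\[
\E_G\exp\Big\{-\sum_a\frac{\|Gu^a\|^2}{2\Delta}\Big\}=(\Delta\gamma)^{k(n-1)/2}\det\big(I+\Xi/\sqrt n\big)^{-(n-1)/2}.
\]
On $\mathcal E_k$ we have $\|\Xi\|_F\le C\epsilon_p\sqrt n$. Expanding the logarithm of the determinant, we obtain
\begin{equation}\label{eq:moment}
\E_G\cR_k=(\Delta\gamma)^{-k/2}\int_{\mathcal E_k}\exp\Big\{\Big(\frac14+o(1)\Big)\|\Xi\|_F^2-\frac{\|\eta\|^2}{2\Delta}+o(1)\Big\}\,dQ^{\otimes k}.
\end{equation}
We justify passing to a Gaussian limit for $k=2$. The case $k=1$ is the same with fewer coordinates.

\medskip\noindent\textit{The Gaussian limit.}
Let $S:=(\Xi_{11},\Xi_{22},\sqrt2\,\Xi_{12})$. The vector $(S,\eta)$ is a sum over $j$ of independent centered vectors, and its covariance converges to a matrix $\Sigma_0$. The blocks $(\Xi_{11},\eta_1)$, $(\Xi_{22},\eta_2)$, and $\Xi_{12}$ are uncorrelated. By \eqref{eq:cov},
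\[
\Var\Xi_{aa}\to2\kappa+\chi,\qquad\operatorname{Cov}(\Xi_{aa},\eta_a)\to\frac\chi{\sqrt{\gamma_\star}},\qquad\Delta+\Var\eta_a\to\frac\nu{\gamma_\star},\qquad\Var\Xi_{12}\to\kappa .
\]
We claim that, uniformly for $\|t\|\le C\epsilon_p\sqrt n$,
\begin{equation}\label{eq:mgf}
\log\int e^{\langle t,(S,\eta)\rangle}\,dQ^{\otimes2}=\frac12t^\top\Sigma_0t+o(\|t\|^2).
\end{equation}
The Hessian of the left side is the sum of the covariance matrices of the summands under their tilted laws. Fix a large $K'$. For $|\lambda_j|\le K'$, the tilt has density $1+o(1)$. There are at most $Cn/K'^2$ other indices. For each of them, the tilted law has bounded density with respect to some $P_{\lambda',\gamma}\otimes P_{\lambda'',\gamma}$ with $|\lambda'|,|\lambda''|\ge K'/2$. Since $\|w\|\le C$, these indices contribute at most $C/K'^2+C\sup_{|\lambda|\ge K'/2}v(\lambda,\gamma)$ to the Hessian. This tends to zero as $K'\to\infty$, which proves \eqref{eq:mgf}. In particular, $(S,\eta)\xrightarrow dN(0,\Sigma_0)$ and $Q^{\otimes2}(\mathcal E_2)\to1$.

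\medskip\noindent\textit{Uniform integrability.}
For $1<\vartheta<2$, completing the square shows that, on $\mathcal E_2$,
\[
e^{\vartheta\|S\|^2/4}\le C\int_{\|t\|\le C\epsilon_p\sqrt n}e^{\langle t,S\rangle-\|t\|^2/\vartheta}\,dt,\qquad t\in\mathbb R^3 .
\]
Inside the integral, use $-\eta_a^2/(2\Delta)\le-t_a'\eta_a+\Delta t_a'^2/2$ with $t_a':=t_a\chi\sqrt{\gamma_\star}/\nu$. Then \eqref{eq:mgf} gives
\[
\int_{\mathcal E_2}e^{\vartheta\|S\|^2/4-\|\eta\|^2/(2\Delta)}\,dQ^{\otimes2}\le C\int_{\mathbb R^3}\exp\Big\{\frac{\sigma^2}2(t_1^2+t_2^2)+\kappa t_3^2-\Big(\frac1\vartheta-o(1)\Big)\|t\|^2\Big\}\,dt .
\]
Both $\sigma^2/2$ and $\kappa$ are less than one, so the right side is bounded for $\vartheta$ close to one. The integrands in \eqref{eq:moment} are therefore bounded in $L^{1+c}$, and we may pass to the limit.

In the limit, the weight $e^{-\eta_a^2/(2\Delta)}$ has mean $(\Delta\gamma_\star/\nu)^{1/2}$ and changes the variance of $\Xi_{aa}$ to $\sigma^2$. The weight $e^{\Xi_{12}^2/2}$ has mean $(1-\kappa)^{-1/2}$. By \eqref{eq:sigma},
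\begin{equation}\label{eq:twomoments}
\E_G\cR_1\to\big((1-\kappa)\omega\big)^{-1/2}=\E L(\Lambda_0),\qquad\E_G\cR_2\to(1-\kappa)^{-3/2}\omega^{-1}=\E L(\Lambda_0)^2 .
\end{equation}

\medskip\noindent\textit{The determinant under the tilted law.}
Give $(u,G)$ the probability law proportional to the integrand of $\E_G\cR_1$. The marginal of $u$ has a uniformly integrable density with respect to its law under $Q$. Hence
\[
\|u\|^2/n\to V_\star,\qquad\gamma^2u^\top Du/n\to\kappa,\qquad u^\top D^{-1}u/n=O_P(1),
\]
because these hold under $Q$ by Chebyshev's and Markov's inequalities. Given $u$, we can write $G=G_0P$. Here $G_0$ has the original Gaussian law and is independent of $u$, and $P:=(I+uu^\top/(n\Delta))^{-1/2}$. With $B:=D^{-1}-\gamma I$,
\[
\det H(G)=(\det P)^2\det\big(H(G_0)+\Omega\big),\qquad\Omega:=D^{1/2}(P^{-1}BP^{-1}-B)D^{1/2}.
\]
The matrix $\Omega$ has rank at most two and is independent of $G_0$. Its norm is $O_P(1)$, by the bound on $u^\top D^{-1}u$. Lemma~\ref{lem:det}(ii) and the matrix determinant lemma give
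\[
\frac{\det H(G)}{\det H(G_0)}=(\det P)^2\det(I+\Omega)+o_P(1).
\]
The main term is
\[
\det\big(I-\gamma D(I-P^2)\big)=1-\frac{\gamma\,u^\top Du}{n\Delta+\|u\|^2}\longrightarrow1-\kappa .
\]
So under the tilted law, $\Lambda$ converges to $\Lambda_0+\log(1-\kappa)$. This is exactly the law of $\Lambda_0$ weighted by $L(\Lambda_0)/\E L(\Lambda_0)$. Together with \eqref{eq:twomoments}, this proves the lemma.
\end{proof}

\end{document}
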